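# THE ORACLE COMPLEXITY OF HIGH-DIMENSIONAL CONVEX OPTIMIZATION WITHOUT CONCAVITY OR REGULARITY OF CONSTRAINT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a 1-Lipschitz convex function over a convex set $C\subset\mathbb R^n$ lying between the balls of radii $1/\rho$ and $1$ about the origin. The constraint functions are $\kappa$-Lipschitz on $C$ and are bounded below there by the distance to the boundary. They need not be concave or regular in the sense of Clarke. We give a randomized method which finds a feasible, globally $\varepsilon$-optimal point from $O\big((\rho/\varepsilon)^2(\kappa^2+\ln(n\rho/\varepsilon))\big)$ evaluations of the functions and their subgradients. For $\rho,\kappa\ge32$, $\varepsilon\le10^{-3}$ and $n\ge\max\{(\kappa\rho/\varepsilon)^2,(\rho/\varepsilon)^{16}\}$, we prove that this bound is optimal up to an absolute constant, and that deterministic methods need at least $n-3$ evaluations.

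*2020 Mathematics Subject Classification.* 90C25, 90C60, 49J52, 68Q25.

*Key words and phrases.* Convex optimization, nonconvex representation, Clarke subdifferential, non-degeneracy condition, oracle complexity.

## 1. Introduction and preliminaries

This paper concerns the cost of solving the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in C=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,m\}.\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ and the set $C$ are convex, but the functions $g_i:\mathbb R^n\to\mathbb R$ are only locally Lipschitz. We write $f^*$ for the optimal value, and $g^\circ(x,e)$ and $\partial^\circ g(x)$ for the Clarke derivative and subdifferential [2]. A function is *regular* if its directional derivatives exist and equal its Clarke derivatives. The *Slater condition* asks for a point at which every $g_i$ is positive. The other standard hypothesis is non-degeneracy.

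**Condition NDC.** If $x\in C$ and $g_i(x)=0$, then $0\notin\partial^\circ g_i(x)$.

For smooth data satisfying both conditions, Lasserre [11] proved that the Karush–Kuhn–Tucker (KKT) points of (1.1) are exactly its solutions, whether or not the $g_i$ are concave. In [12] he asked whether the representation of $C$ matters for computation. For compact $C$, he showed that stationary points of the barrier function $\varphi_\mu=f-\mu\sum_i\ln g_i$ accumulate only at solutions as $\mu\to0$. He noted that efficiency would depend on the representation, and gave no complexity bound.

Dutta and Lalitha [5] extended the KKT theorem to regular locally Lipschitz constraints and asked whether regularity can be dropped. Dutta [4] extended the barrier theorem to nonsmooth objectives. Promsinchai and Petrot then treated non-regular constraints.

**Theorem 1.1** ([18, Theorem 2.4])**.** *Suppose that $C$ is compact, the $g_i$ are directionally differentiable, and the Slater condition and NDC hold. If $x_\mu$ is a global minimizer of $\varphi_\mu$, then all accumulation points of $x_\mu$ as $\mu\to0$ solve (1.1).*

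This theorem requires the global minimization of a nonconvex function. Local minimization is not enough.

**Example 1.2.** Describe $C=[-1,1]\times[0,1]$ by the functions
$$g_1(x,y)=\max\{y,\,2y-|x|\},\qquad 1-y,\qquad 1-x,\qquad 1+x,$$
and let $f(x,y)=y+x/4$. The hypotheses of Theorem 1.1 hold, and the solution is $(-1,0)$. The minimizer $y_\mu$ of $\varphi_\mu(0,\cdot)$ satisfies $\mu/y_\mu=1+\mu/(1-y_\mu)$, so $y_\mu<\mu$. Near $(0,y_\mu)$ we therefore have
$$\varphi_\mu(x,y)-\varphi_\mu(0,y)\ge \frac x4+\frac{\mu|x|}{2y}\ge\frac{|x|}4 .$$
Thus the points $(0,y_\mu)$ are strict local minimizers, and they converge to the non-optimal point $(0,0)$. This limit is also a KKT point, since $\nabla f\in\frac12\partial^\circ g_1(0,0)$.

Two existing approaches give complexity bounds for nonconcave constraints. The first seeks approximate stationary points. See [8] for smooth barrier methods, and [22, 3, 7] for dimension-free randomized methods with Lipschitz data, where randomization is known to be necessary [9]. By Example 1.2, stationarity does not solve (1.1).

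The second approach uses the $g_i$ only to test membership in $C$ [13, 14]. It finds global solutions, at a cost polynomial in $n$. Nearly $n^2$ membership tests can be necessary [20], and there are similar lower bounds for methods using only function values [10, 21].

We show that the gradients of non-regular constraints allow global minimization at a cost only logarithmic in $n$, and we determine that cost in high dimension. Let $B$ be the closed Euclidean unit ball.

**Definition 1.3.** For $\rho,\kappa\ge1$, the class $\mathcal P(n,\rho,\kappa)$ consists of the problems (1.1), with any $m$, such that

(a) $\rho^{-1}B\subset C\subset B$, and the subgradients of $f$ at points of $B$ have norm at most $1$;

(b) each $g_i$ is $\kappa$-Lipschitz on $C$;

(c) $g_i(x)\ge\operatorname{dist}(x,\operatorname{bd}C)$ for all $x\in C$ and all $i$.

After normalization, every problem covered by Theorem 1.1 belongs to such a class (Lemma 2.1).

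An *oracle* is a Borel map which, called at $x$, returns $f(x)$, a subgradient of $f$, and, for each $i$, the value $g_i(x)$ and an element of $\partial^\circ g_i(x)$. This element must be $\nabla g_i(x)$ whenever the gradient exists. An algorithm knows $n,\rho,\kappa,\varepsilon$. It chooses its queries and output by measurable rules, defined for all sequences of answers. An *$\varepsilon$-solution* is a point $x\in C$ with $f(x)\le f^*+\varepsilon$.

Let $T_{\rm rand}$ be the least $T$ such that some randomized algorithm making at most $T$ calls returns an $\varepsilon$-solution with probability at least $2/3$, for every problem in $\mathcal P(n,\rho,\kappa)$ and every oracle. Define $T_{\rm det}$ likewise for deterministic algorithms. Our main result, Theorem 2.8, gives

$$T_{\rm rand}=\Theta\Big(\frac{\rho^2}{\varepsilon^2}\,(\kappa^2+\ln n)\Big),\qquad T_{\rm det}\ge n-3,$$

for $\rho,\kappa\ge32$, $\varepsilon\le10^{-3}$ and $n\ge\max\{(\kappa\rho/\varepsilon)^2,(\rho/\varepsilon)^{16}\}$. By comparison, when the $g_i$ are concave, a violated constraint supplies a separating hyperplane. Polyak's method [17] then needs only $O(\rho^2/\varepsilon^2)$ calls, deterministically and in every dimension.

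The use of the gauge of $C$, evaluated by line search, comes from [19, 13, 14]. The new step in our method is to estimate gradients of the smoothed gauge from those of the nonconcave $g_i$. The lower bounds combine new representations of simple convex sets with two classical tools: the integration by parts behind the van Trees inequality [6], and Nemirovski's maximum of shifted linear functions [15]. Conditioning on affine slices is also used in [21].

We need the following standard facts. Throughout, $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$.

**Lemma 1.4** (see [16] and [1, Theorem 3.20])**.** *Let $\Phi$ be a Borel function of at most linear growth, let $s>0$, and put $\Phi_s(x)=\mathbb E\,\Phi(x+s\xi)$. Then $\nabla\Phi_s(x)=s^{-1}\mathbb E[\Phi(x+s\xi)\xi]$. If $\Phi$ is $L$-Lipschitz, then*
$$\nabla\Phi_s(x)=\mathbb E\,\nabla\Phi(x+s\xi),\qquad |\Phi_s-\Phi|\le Ls\sqrt n,\qquad \operatorname{Var}\Phi(x+s\xi)\le L^2s^2.$$
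*If $\Phi$ is convex, then $\Phi_s$ is convex and $\Phi_s\ge\Phi$.*

## 2. Main result

We first relate Definition 1.3 to the usual hypotheses.

**Lemma 2.1.** *Suppose that $C$ is compact and that the Slater condition and NDC hold. After a translation and dilation of $\mathbb R^n$, and multiplication of $f$ and the $g_i$ by positive constants, problem (1.1) belongs to some $\mathcal P(n,\rho,\kappa)$.*

*Proof.* A Slater point is interior to $C$, and locally Lipschitz functions are Lipschitz on compact sets. So it suffices to find $c>0$ with $g_i\ge c\operatorname{dist}(\cdot,\operatorname{bd}C)$ on $C$. By compactness, we need only do this near each $x^0\in C$. The case $g_i(x^0)>0$ is clear.

If $g_i(x^0)=0$, then NDC gives a unit vector $e$ and $c>0$ with $g_i^\circ(x^0,e)<-c$. Hence there is $t_0>0$ such that, for $x$ near $x^0$,
$$g_i(x)<ct_0\qquad\text{and}\qquad g_i(x+te)\le g_i(x)-ct\quad(0<t<t_0).$$
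For such $x\in C$, the point $x+te$ is infeasible when $g_i(x)/c<t<t_0$. Thus $\operatorname{dist}(x,\operatorname{bd}C)\le g_i(x)/c$. $\square$

Now fix a problem in $\mathcal P(n,\rho,\kappa)$ and put $g=\min_ig_i$. The function $g^+=\max\{g,0\}$ is $\kappa$-Lipschitz on $\mathbb R^n$, because it vanishes outside $\operatorname{int}C$. Let $\zeta(x)$ be the vector returned by the oracle for the first index $i$ with $g_i(x)=g(x)$. By Rademacher's theorem, $\zeta=\nabla g$ almost everywhere.

Let $\gamma(x)=\inf\{\lambda>0:x/\lambda\in C\}$ be the gauge of $C$, and put $P=\max\{1,\gamma\}$. The function $P$ is convex and $\rho$-Lipschitz. For $\delta\in(0,1)$ define
$$\theta_\lambda(y)=\max\Big\{0,\,1-\frac{\rho\lambda}{\delta}\,g^+(y/\lambda)\Big\},\qquad Q(y)=1+\int_1^\infty\theta_\lambda(y)\,d\lambda .$$
Let $a(y)$ be the least number in $\{1,1+\delta,1+2\delta,\dots\}$ with $y/a(y)\in C$, so that $P\le a<P+\delta$. Draw $\lambda$ uniformly from $[a(y)-\delta,a(y)+\delta]$ and set

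$$W(y)=\begin{cases}-2\rho\,\zeta(y/\lambda)&\text{if }\lambda\ge1\text{ and }0<\theta_\lambda(y)<1,\\ 0&\text{otherwise.}\end{cases}$$

Once $a(y)$ is known, a sample of $W(y)$ costs one call.

**Lemma 2.2.** *We have $\|W\|\le2\rho\kappa$. For all $x\in\mathbb R^n$ and $s>0$,*
$$\mathbb E\,W(x+s\xi)=\nabla Q_s(x),\qquad \|\nabla Q_s(x)-\nabla P_s(x)\|\le\delta/s .$$

*Proof.* If $\theta_\lambda(y)<1$, then $y/\lambda\in\operatorname{int}C$, where $\|\zeta\|\le\kappa$. This gives the bound on $W$.

If $\lambda\le\gamma(y)$, then $\theta_\lambda(y)=1$. If $\lambda>\gamma(y)$, then $C$ contains the ball of radius $(1-\gamma(y)/\lambda)/\rho$ about $y/\lambda$. In that case Definition 1.3(c) gives $\rho\lambda\, g(y/\lambda)\ge\lambda-\gamma(y)$. Hence $\theta_\lambda(y)=0$ for $\lambda\ge\gamma(y)+\delta$, and so $P\le Q\le P+\delta$. For each unit vector $e$, Lemma 1.4 now gives
$$|\langle\nabla Q_s(x)-\nabla P_s(x),e\rangle|\le\frac\delta s\,\mathbb E|\langle\xi,e\rangle|\le\frac\delta s .$$

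Each $\theta_\lambda$ is Lipschitz. Where it takes one of its extreme values $0$ and $1$, its gradient vanishes if it exists. Therefore, for almost every $y$,
$$\nabla\theta_\lambda(y)=V_\lambda(y):=-\frac\rho\delta\,\mathbf 1_{\{0<\theta_\lambda(y)<1\}}\,\zeta(y/\lambda).$$
By Lemma 1.4 and Fubini's theorem,
$$\nabla Q_s(x)=\int_1^\infty s^{-1}\mathbb E[\theta_\lambda(x+s\xi)\xi]\,d\lambda=\mathbb E\int_1^\infty V_\lambda(x+s\xi)\,d\lambda .$$
For $\lambda\ge1$, the vector $V_\lambda(y)$ vanishes unless $\lambda\in[P(y),P(y)+\delta]$. This interval lies in $[a(y)-\delta,a(y)+\delta]$, so $\int_1^\infty V_\lambda(y)\,d\lambda=\mathbb E\,W(y)$. $\square$

The method samples at two scales. The larger scale removes the bias. The smaller one allows many gradients to be averaged after a single long line search. Given $\varepsilon\in(0,1)$, put
$$T=\Big\lceil\frac{64\rho^2}{\varepsilon^2}\Big\rceil,\quad J=\lceil\kappa^2\rceil,\quad s=\frac{\varepsilon}{4\rho\sqrt n},\quad\delta=\frac{\varepsilon s}{16},\quad s_1=\frac\delta\rho,\quad s_0=\sqrt{s^2-s_1^2}.$$
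Let $\Pi$ denote projection onto the unit ball. Start from $x_1=0$, and for $t=1,\dots,T$ do the following.

1. Draw independent standard Gaussian vectors $\xi_0,\dots,\xi_J$, and put $y_j=x_t+s_0\xi_0+s_1\xi_j$ for $1\le j\le J$.
2. Compute $v_t=J^{-1}\sum_{j=1}^JW(y_j)$, using independent draws of $\lambda$.
3. Obtain $f'_t\in\partial f(x_t)$, and put $x_{t+1}=\Pi\big(x_t-(f'_t+v_t)/(4\rho\sqrt T)\big)$.

The output is $\hat x=\bar x/a(\bar x)$, where $\bar x=T^{-1}\sum_{t\le T}x_t$.

**Lemma 2.3.** *The output is always feasible, and $\mathbb Ef(\hat x)\le f^*+\varepsilon$. The method can be implemented with an expected number of $O\big((\rho/\varepsilon)^2(\kappa^2+\ln(n\rho/\varepsilon))\big)$ calls.*

*Proof.* Feasibility follows from the definition of $a$.

Condition on $x_t$. By Lemma 2.2, $\mathbb Ev_t$ is within $\delta/s$ of $\nabla P_s(x_t)$. Given also $\xi_0$, the vectors $W(y_j)$ are independent with mean $\nabla Q_{s_1}(x_t+s_0\xi_0)$. This mean has norm at most $\rho+\delta/s_1=2\rho$. Hence
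$$\mathbb E\|v_t\|^2\le4\rho^2+4\rho^2\kappa^2/J\le8\rho^2,\qquad\mathbb E\|f'_t+v_t\|^2\le16\rho^2 .$$

Let $x^*$ solve (1.1). Since $\Pi$ is nonexpansive, expanding $\|x_{t+1}-x^*\|^2$ and summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\langle f'_t+v_t,\,x_t-x^*\rangle\le4\rho\sqrt T .$$
The function $\Phi=f+P_s-1$ is convex, and $\|x_t-x^*\|\le2$. Therefore
$$\mathbb E\,\Phi(\bar x)\le\Phi(x^*)+\frac{4\rho}{\sqrt T}+\frac{2\delta}s\le f^*+\rho s\sqrt n+\frac\varepsilon2+\frac\varepsilon8=f^*+\frac{7\varepsilon}8 .$$
Moreover, $\|\hat x-\bar x\|\le a(\bar x)-1\le P_s(\bar x)-1+\delta$. Thus $f(\hat x)\le\Phi(\bar x)+\delta$, and the error bound follows because $\delta\le\varepsilon/8$.

It remains to count calls. We have $y/\lambda\in C$ exactly when $\lambda\ge\gamma(y)$. So, starting from any grid point $a'$, doubling and bisection find $a(y)$ in $O(\ln(2+|a(y)-a'|/\delta))$ calls.

For $y_1$ and $\bar x$, start from $a'=1$. The expected value of $a$ at these points is at most $2\rho$. By Jensen's inequality, the expected cost is $O(1+\ln(n\rho/\varepsilon))$.

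For $j\ge2$, start from $a'=a(y_1)$. Given $x_t$ and $\xi_0$, the numbers $P(y_j)$ are independent and identically distributed. By Lemma 1.4 their variance is at most $\rho^2s_1^2=\delta^2$. Thus $\mathbb E|a(y_j)-a(y_1)|\le(1+\sqrt2)\delta$, and the expected cost is $O(1)$.

Each of the $T$ iterations therefore costs $O(\kappa^2+\ln(n\rho/\varepsilon))$ calls in expectation. $\square$

We turn to lower bounds. In Lemmas 2.4–2.7 we assume that

$$n\ge400,\qquad\rho\ge32,\qquad\kappa\ge32,\qquad0<\varepsilon\le10^{-3}.\tag{2.1}$$

Put $\alpha=4/\rho\le1/8$, $\eta=8\alpha\varepsilon\le10^{-3}$ and $X=\{x\in\mathbb R^{n-2}:\|x\|\le1/2\}$. Call a pair $(\psi,q)$ *admissible* if

- $\psi:\mathbb R^{n-2}\to\mathbb R$ is convex and 1-Lipschitz, $\psi(0)\le\alpha/2$, and $\psi^*:=\min_X\psi\ge-2\alpha$;
- $q:\mathbb R^{n-2}\times\mathbb R\to\mathbb R$ is $\kappa$-Lipschitz, and $q(x,\psi(x))=0$ for $x\in X$;
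- $q(x,y')-q(x,y)\ge y'-y$ whenever $y'\ge y$.

**Lemma 2.4.** *For an admissible pair, the problem of minimizing $z$ over $(x,y,z)\in\mathbb R^n$ subject to*
$$q(x,y+\alpha)\ge0,\qquad\alpha+8\alpha z-y\ge0,\qquad\tfrac12-\|x\|\ge0,\qquad\tfrac12-|z|\ge0$$
*belongs to $\mathcal P(n,\rho,\kappa)$ and satisfies NDC. Every $\varepsilon$-solution satisfies*
$$x\in X,\qquad\psi(x)\le\psi^*+\eta.\tag{2.2}$$

*Proof.* The feasible set is the convex set
$$C=\{(x,y,z):x\in X,\ |z|\le\tfrac12,\ \psi(x)-\alpha\le y\le\alpha+8\alpha z\}.$$
On $C$ we have $|y|\le5\alpha\le5/8$, so $C\subset B$. If $\|(x,y,z)\|\le\alpha/4=1/\rho$, then $\psi(x)-\alpha\le-\alpha/4\le y$ and $y-8\alpha z\le\alpha/2$. Hence $\rho^{-1}B\subset C$.

All four constraints are $\kappa$-Lipschitz. From any point, each of them decreases at rate at least $1$ along some ray, which gives Definition 1.3(c). The Clarke subgradients of the first constraint have $y$-component at least $1$. NDC is clear for the other three.

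Finally, feasibility implies $z\ge-\frac14+\psi(x)/(8\alpha)$. The value $-\frac14+\psi^*/(8\alpha)$ lies in $[-\frac12,\frac12]$, so it is attained and is optimal. This gives (2.2). $\square$

In these problems only $q$ is unknown, so we regard an algorithm as calling an oracle for $q$. In the first construction, $\psi$ is affine, and each answer is determined by at most nine affine functions of its unknown slope.

**Lemma 2.5.** *Under (2.1), $T_{\rm rand}\ge c\min\{n,(\kappa\rho/\varepsilon)^2\}$ for an absolute constant $c>0$.*

*Proof.* Put
$$d=\min\big\{n-2,\ \lfloor(\kappa/(500\eta))^2\rfloor\big\}\ge360,\qquad K=100\eta\sqrt d\le\kappa/5.$$
We show that $T_{\rm rand}\ge d/360$.

Let $w\in(-1,1)^d$ have the density $\pi(w)=\prod_p\frac{15}{16}(1-w_p^2)^2$. Extended by zero, $\pi$ is $C^1$ on $\mathbb R^d$. Direct integration gives
$$\mathbb E\,w_p^2=\tfrac17,\qquad\mathbb E\|\nabla\ln\pi(w)\|^2=10d .$$
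Let $b$ be independent of $w$ and uniform on $(0,\alpha/2)$. Padding $w$ with zeros, define
$$\psi(x)=b+K\langle w,x\rangle/d,\qquad H(x,y)=y-\psi(x).$$
Then $\psi$ is $100\eta$-Lipschitz and $\psi^*\ge-50\eta\ge-2\alpha$.

*Step 1: a staircase approximation.* For $1\le p\le d$ put
$$\ell_p(x)=x_p,\quad\ell_{d+p}(x)=-x_p,\quad\nu_p=1+w_p,\quad\nu_{d+p}=1-w_p,$$
and define
$$F(x)=\min\Big\{t\in\mathbb R:\ \sum_{p=1}^{2d}\nu_p\lfloor t-\ell_p(x)\rfloor\ge0\Big\}.$$
The weights are positive and each $\ell_p$ is 1-Lipschitz, so $F$ is well defined and 1-Lipschitz. Since $\sum\nu_p=2d$ and $\sum\nu_p\ell_p(x)=2\langle w,x\rangle$,
$$0\le F(x)-\langle w,x\rangle/d\le1.\tag{2.3}$$

The hyperplanes $\ell_p-\ell_{p'}=k$, with $p\ne p'$ and $k\in\mathbb Z$, cut $\mathbb R^{n-2}$ into open *cells*, which do not depend on $w$. For a cell $D$ and a pair $(p,k)$, the quantity
$$A_{D,p,k}(w)=\sum_{p'}\nu_{p'}\lfloor k+\ell_p(x)-\ell_{p'}(x)\rfloor$$
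is affine in $w$ and independent of $x\in D$. For $x\in D$, only the $p$-th summand in the definition of $F$ jumps at $t=\ell_p(x)+k$. Hence
$$F=\ell_p+k\ \text{ on }D\quad\Longleftrightarrow\quad0\le A_{D,p,k}(w)<\nu_p,\tag{2.4}$$
and this holds for exactly one pair $(p,k)$.

*Step 2: the representation.* Let $h$ range over the integer powers of $2$, and put
$$H_h(x,y)=y-h\lfloor b/h\rfloor-hF(Kx/h).$$
This function is $(1+K)$-Lipschitz, and $|H_h-H|\le h$ by (2.3). Let $\chi$ be the odd function with $\chi(t)=\min\{\max\{t-2,0\},6\}$ for $t\ge0$, and put $q_h=h\chi(H_h/h)$. Then $q_h$ is nondecreasing in $y$, and

- $q_h=0$ where $|H|\le h$;
- $q_h=6h\operatorname{sign}H$ where $|H|\ge9h$;
- $q_h$ has slope $1$ in $y$ where $3h<|H|<7h$.

For a power of two $h_0$, to be chosen later, set
$$q=\max\{-6h_0,\min\{H,6h_0\}\}+\sum_{h\ge h_0}q_h,\qquad\tilde q=\sum_{h}q_h .$$
The first sum is locally finite, so $q$ is piecewise affine. It vanishes where $H=0$. Its slope in $y$ is at least $1$, because $[0,6h_0)$ and the intervals $(3h,7h)$ with $h\ge h_0$ cover $[0,\infty)$.

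The term $q_h$ is locally constant unless $h\le|H|\le9h$, which holds for at most four values of $h$. Where $|H|\le6h_0$, it holds for at most three values $h\ge h_0$. Hence $q$ has Lipschitz constant at most $4(1+K)\le\kappa$, and $(\psi,q)$ is admissible. Also $q=\tilde q$ where $|H|>6h_0$, since $\sum_{h<h_0}6h=6h_0$.

At $(x,y)$, let the oracle return the value together with the common gradient at the points $(x,y)+(t,t^2,\dots,t^{n-1})$ for small $t>0$. This is a valid oracle for a piecewise affine function. It also makes sense for $\tilde q$ wherever $H\ne0$.

*Step 3: the information in an answer.* The *record* of a query $(x,y)$ with $H\ne0$ consists of

- the sign of $H$ and the set of $h$ with $h\le|H|\le9h$;
- for each such $h$, the integer $\lfloor b/h\rfloor$ and the pair $(p,k)$ in (2.4) for the cell containing $K(x+(t,\dots,t^{n-2}))/h$ for small $t>0$.

This cell depends only on $x$ and $h$. The query and its record determine the answer for $\tilde q$, and there are countably many possible records. So, with its random seed fixed, an algorithm run on $\tilde q$ takes its queries from a fixed countable set until it meets $H=0$. Since $b$ has a density, almost surely it never meets $H=0$.

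We claim that any bounded estimate $\hat w$ computed from $T\le d/36$ calls to $\tilde q$ satisfies
$$\mathbb E\|w-\hat w\|^2\ge9d/160.\tag{2.5}$$

Fix the seed and $b$ so that the run is defined for almost every $w$. A sequence $\omega$ of records determines the queries and $\hat w$. By (2.4), whether $w$ produces $\omega$ depends only on the values of at most $9T$ affine functions of $w$, which are determined by $\omega$. For each query, these are $H$ and at most four pairs $A_{D,p,k}$, $\nu_p$.

Thus the set of $w$ producing $\omega$ has the form $E_\omega\cap(-1,1)^d$, where $E_\omega$ is a Borel set invariant under translations by a subspace $V_\omega$ of dimension at least $d-9T$. For a unit vector $e\in V_\omega$, integration by parts along lines parallel to $e$ gives
$$\int_{E_\omega}\pi\,dw=-\int_{E_\omega}\langle w-\hat w,e\rangle\,\langle\nabla\pi,e\rangle\,dw .$$
Sum over an orthonormal basis of $V_\omega$ and then over $\omega$. This yields
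$$\tfrac34d\le d-9T\le\mathbb E\big[\|w-\hat w\|\,\|\nabla\ln\pi(w)\|\big]\le\big(10d\;\mathbb E\|w-\hat w\|^2\big)^{1/2},$$
which proves (2.5).

*Step 4: conclusion.* Take an algorithm attaining $T_{\rm rand}$. Run it five times, test each output for feasibility, and keep the best feasible one. This uses at most $T=5(T_{\rm rand}+1)$ calls and fails with probability at most $3^{-5}<0.005$. Replace the output component $x$ by $0$ if no feasible point was found.

Run this procedure on $\tilde q$. Choose $h_0$ so small that, with probability at least $0.995$, all queries have $|H|>6h_0$. On that event the run is also a run on $q$. So (2.2) holds with probability at least $0.99$. Since $\psi^*=b-K\|w\|/(2d)$, (2.2) gives
$$\langle w,-2x\rangle\ge\|w\|-\sqrt d/50 .$$
Let $\hat w$ consist of the first $d$ coordinates of $-2\sqrt{d/7}\,x$. Then $\|\hat w\|^2\le d/7$, so $\|w-\hat w\|^2\le2d$ always. When (2.2) holds,
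$$\|w-\hat w\|^2\le\big(\|w\|-\sqrt{d/7}\big)^2+0.016\,d .$$
Furthermore, $\mathbb E(\|w\|-\sqrt{d/7})^2\le(7/d)\operatorname{Var}(\|w\|^2)\le1$. Altogether,
$$\mathbb E\|w-\hat w\|^2\le1+0.036\,d<9d/160.$$
By (2.5), $5(T_{\rm rand}+1)>d/36$, and hence $T_{\rm rand}\ge d/360$. $\square$

The other two lower bounds use the piecewise linear function
$$G(v,t)=v-\tfrac32\operatorname{sign}(t)\max\{|t|-|v|/3,\,0\}.$$
Its slopes in $v$ lie in $[\frac12,\frac32]$, and its slopes in $t$ lie in $[-\frac32,0]$. Moreover,
$$G(t,t)=0,\qquad|G(v,t)-v|\le\tfrac32|t|,\qquad G(v,t)=v\ \text{ if }|v|\ge3|t|.\tag{2.6}$$

**Lemma 2.6.** *Under (2.1), $T_{\rm det}\ge n-3$.*

*Proof.* Suppose that a deterministic algorithm makes at most $n-4$ calls. Answer each query $(x,y)$ with the value $2y$ and the vector $(0,2)$. Choose a unit vector $u\in\mathbb R^{n-2}$ orthogonal to the $x$-components of all queries and of the output. The pair
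$$\psi(x)=4\eta\langle u,x\rangle,\qquad q(x,y)=2G(y,\psi(x))$$
is admissible. Near a query with $y\ne0$ we have $q=2y$. At a query with $y=0$, the function $q$ vanishes and is not differentiable, and $(0,2)$ is a limit of gradients. So all the answers are valid. The output has $\psi(x)=0$, whereas $\psi^*=-2\eta$. Thus (2.2) fails. $\square$

The last construction forces a separate binary search for each of about $\eta^{-2}$ hidden hyperplanes.

**Lemma 2.7.** *If (2.1) holds and $n\ge(\rho/\varepsilon)^{16}$, then $T_{\rm rand}\ge c\,(\rho/\varepsilon)^2\ln n$ for an absolute constant $c>0$.*

*Proof.* Put
$$N=\Big\lfloor\frac1{25\eta^2}\Big\rfloor,\qquad M=\Big\lfloor\frac{\log_2n}{16}\Big\rfloor\ge2,\qquad L=\Big\lfloor\frac{n-2}N\Big\rfloor,$$
$$r=\frac1{12N^{3/2}},\qquad r_k=4^{-k}r,\qquad\tau=\frac{r_M}3 .$$
Then $5\eta\le N^{-1/2}\le6\eta$, $N\le n^{1/8}/25600$ and $L\ge n/(2N)$. Consequently
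$$L\tau^2\ge\frac{16^{-M}n}{2592N^4}\ge n^{1/4}.\tag{2.7}$$
We show that $T_{\rm rand}>NM/8$.

*Step 1: the representation.* Choose $N$ disjoint blocks of $L$ coordinates. Let $u_j$ be supported on the $j$-th block, with independent uniform entries $\pm L^{-1/2}$. The vectors $u_j$ are orthonormal. Take further independent uniform signs $\sigma_{j,k}$, for $1\le j\le N$ and $1\le k\le M$, and put
$$c_{j,0}=-2rj,\quad c_{j,k}=c_{j,k-1}+2\sigma_{j,k}r_k,\quad I_{j,k}=[c_{j,k}-r_k,\,c_{j,k}+r_k],\quad b_j=c_{j,M}.$$
Given $I_{j,k-1}$, the two possible intervals $I_{j,k}$ are disjoint and lie in its interior.

Let $R_j$ be the continuous function with $R_j(c_{j,k}\pm r_k)=\pm r_k$ for $0\le k\le M$, which is affine between consecutive such points and has slope $1$ outside $I_{j,0}$. Its slopes belong to $\{\frac35,1,3\}$, and
$$R_j(b_j)=0,\qquad|R_j(y)-y-2rj|\le2r/3 .$$
Outside $I_{j,k}$, the function $R_j$ is determined by $\sigma_{j,1},\dots,\sigma_{j,k}$.

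With $\Pi$ the projection onto the unit ball of $\mathbb R^{n-2}$, define
$$t_j(x)=\langle u_j,\Pi x\rangle,\qquad q_j(x,y)=R_j\big(b_j+G(y-b_j,t_j(x))\big),$$
$$q=4\min_jq_j,\qquad\psi(x)=\max_j\,(b_j+\langle u_j,x\rangle).$$
The slope of $q$ in $y$ is at least $6/5$, and its Lipschitz constant is at most $36/\sqrt2<32$. For $x\in X$, the increasing function $q_j(x,\cdot)$ vanishes at $b_j+\langle u_j,x\rangle$. Hence $q(x,\psi(x))=0$.

We have $-1/(4\sqrt N)=-3rN\le b_j<0$. Also $\min_X\max_j\langle u_j,x\rangle=-1/(2\sqrt N)$, by orthonormality. Therefore
$$-2\alpha\le-\frac3{4\sqrt N}\le\psi^*\le-\frac1{2\sqrt N},\tag{2.8}$$
and $(\psi,q)$ is admissible. Where $q$ is not differentiable, let the oracle return the element of least norm in $\partial^\circ q$. Every answer then depends only on $q$ near the query.

Suppose that $|t_i(x)|\le\tau$ for all $i\ge j$. By (2.6), for these $i$,
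$$|q_i(x,y)-y-2ri|\le\tfrac23r+\tfrac92\tau<r .$$
This has two consequences.

(i) Near $(x,y)$ we have $q_j<q_i$ for all $i>j$, so $q=4\min\{q_1,\dots,q_j\}$.

(ii) If also $y\notin I_{j,k}$ for some $k$, then $|y-b_j|>3\tau$. So near $(x,y)$ the function $q_j$ coincides with $R_j$, viewed as a function of $y$.

*Step 2: a simulated run.* Fix the seed of an algorithm making $T\le NM/8$ calls. We answer its queries while disclosing the random data gradually. If everything has been disclosed, we answer truthfully. Otherwise, let $j$ be the first index with $u_j$ undisclosed, and let $k$ be the number of signs $\sigma_{j,\cdot}$ already disclosed. On the query $(x,y)$ we proceed as follows.

- While $k<M$ and $y\in I_{j,k}$, disclose $\sigma_{j,k+1}$ and increase $k$ by one.
- If now $k=M$, disclose $u_j$ and answer according to $4\min\{q_1,\dots,q_j\}$.
- If $k<M$, answer according to $4\min\{q_1,\dots,q_{j-1},R_j\}$.

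These answers use only disclosed data. Hence, given the past, the undisclosed data keep their original distribution.

After a sign is disclosed, the loop continues with probability at most $1/2$, because the two possible intervals are disjoint. So each query discloses at most two signs in expectation. Disclosing $u_N$ requires all $NM$ signs. By Markov's inequality, this has probability at most $2T/(NM)\le1/4$.

Next, let $x$ be the first component of a query or of the output, chosen while $u_i$ is undisclosed. Hoeffding's inequality gives
$$\mathbb P(|t_i(x)|>\tau)\le2e^{-L\tau^2/2}.$$
There are at most $N(T+1)\le n$ such pairs $(x,i)$. By (2.7), the probability that one of them has $|t_i(x)|>\tau$ is at most $2n\exp(-n^{1/4}/2)<1/4$.

Thus, with probability at least $1/2$, neither event occurs. Then, by (i) and (ii), the simulated run is the true run, and its output satisfies $|t_N(x)|\le\tau$. If $x\in X$, then (2.8) gives
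$$\psi(x)\ge b_N-\tau\ge-3rN\ge\psi^*+\frac1{4\sqrt N}>\psi^*+\eta .$$
So (2.2) fails. Averaging over the seed, we find an instance on which the algorithm fails with probability at least $1/2$. $\square$

We can now state the main theorem.

**Theorem 2.8.** *There are absolute constants $c_1,c_2>0$ with the following properties.*

(a) *For all $n\ge1$, $\rho,\kappa\ge1$ and $0<\varepsilon<1$,*
$$T_{\rm rand}\le c_2\,\frac{\rho^2}{\varepsilon^2}\Big(\kappa^2+\ln\frac{n\rho}\varepsilon\Big).$$

(b) *If $\rho,\kappa\ge32$, $0<\varepsilon\le10^{-3}$ and $n\ge\max\{(\kappa\rho/\varepsilon)^2,(\rho/\varepsilon)^{16}\}$, then*
$$c_1\,\frac{\rho^2}{\varepsilon^2}(\kappa^2+\ln n)\le T_{\rm rand}\le c_2\,\frac{\rho^2}{\varepsilon^2}(\kappa^2+\ln n).$$

(c) *If $\rho,\kappa\ge32$, $0<\varepsilon\le10^{-3}$ and $n\ge400$, then $T_{\rm det}\ge n-3$.*

*The lower bounds hold already for a known linear objective and four globally $\kappa$-Lipschitz, directionally differentiable constraints satisfying the Slater condition and NDC.*

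*Proof.* For (a), run the method of Lemma 2.3 with accuracy $\varepsilon/6$. Stop it if it would exceed six times the bound on its expected number of calls. By Markov's inequality, it is stopped with probability at most $1/6$, and the unstopped method has error above $\varepsilon$ with probability at most $1/6$.

The upper bound in (b) follows from (a) after enlarging $c_2$, because $\rho/\varepsilon\le n$. The lower bound is the average of the bounds in Lemmas 2.5 and 2.7. Part (c) is Lemma 2.6.

All hard instances have the form in Lemma 2.4. The origin is a Slater point by Definition 1.3(c). The constraints are compositions of piecewise affine maps, the norm and $\Pi$, so they are directionally differentiable. $\square$

**Remark 2.9.** (a) By Lemma 2.1, the method applies to every problem covered by Theorem 1.1, including Example 1.2, once an interior point and the normalizing constants are known. It needs neither directional differentiability nor global minimizers of $\varphi_\mu$.

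(b) A quantitative form of non-degeneracy cannot be avoided. Under (2.1), Lemma 2.5 with $\kappa\ge\sqrt n$ shows that even randomized methods need $\Omega(n)$ calls at fixed $\rho$ and $\varepsilon$.

## 3. Conclusion

For Lipschitz constraints in the high-dimensional range of Theorem 2.8(b), Lasserre's computational question has a sharp answer. Compared with the classical bound $O(\rho^2/\varepsilon^2)$ for concave constraints, randomized methods pay a factor of order exactly $\kappa^2+\ln n$. This holds even though KKT points and local minimizers of the barrier function can be misleading. Deterministic methods need a number of calls at least linear in $n$.

The upper bound holds in every dimension, but we have proved it optimal only in the stated range, and we have not tried to minimize the exponent $16$. The exact randomized complexity for smaller $n$ and the exact order of $T_{\rm det}$ are not determined here.
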